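# The Price of Downsampling and of Parameter Choice in Seminorm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first kind integral equation is discretized as $Ax\approx b$, with Gaussian white noise of variance $\zeta^2$, and regularized by a seminorm penalty $\alpha J(x)$ such as total variation. We ask how closely an estimated parameter can approach the smallest predictive risk $R^*$, in the worst case over $A$ and $J$. Downsampling by a factor $\ell$ is modelled as multiplying the noise variance by $\ell$. Both $R^*$ and the squared norm of the exact data are assumed to be at most $D\zeta^2$, with $D$ large. We prove that the smallest multiple of $R^*$ attainable from downsampled data, up to $o(D)\zeta^2$, is exactly $\ell$. It is attained by dividing a validated coarse parameter by the ratio of the noise levels, with a remainder of order $\zeta^2D^{2/3}(\log D)^{1/3}$. Our main result is that, even without downsampling, there is a norm penalty for which every rule exceeds $R^*$ by at least $c\,\zeta^2D^{4/7}/\log D$ for some source. Thus the square root remainder known for Tikhonov regularization is impossible for general convex regularization. The exact exponent remains open.

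**Keywords:** Ill-posed inverse problem, Regularization parameter estimation, Downsampling, Total variation, Oracle inequality

**AMS classification:** 65F22, 45B05, 62C20

## 1. Introduction

Let $H$ be a square integrable kernel. A Galerkin discretization of
$$\int_{\Omega_t}H(s,t)f(t)\,dt=g(s),\qquad s\in\Omega_s,$$
followed by whitening of the measurements, gives
$$b=g+\zeta e\in\mathbb R^N,\qquad g=Af,\qquad e\sim\mathcal N(0,I),$$
where $f$ and $g$ now denote coefficient vectors. We study the regularized solutions
$$x_\alpha(b)\in\operatorname*{argmin}_x\left\{\tfrac12\|Ax-b\|^2+\alpha J(x)\right\},\qquad\alpha\ge0,\tag{1}$$
for a seminorm $J$. Examples are total variation, the $\ell_1$ norm and the nuclear norm. The predictive error and the optimal predictive risk are
$$L(\alpha)=\|Ax_\alpha(b)-g\|,\qquad R^*=\inf_\alpha E\,L(\alpha)^2 .$$

Renaut, Horst, Wang, Cochran and Hansen [1] proposed finding the Tikhonov parameter from downsampled data and transferring it to the full problem through the ratio of the noise levels. Their analysis uses the singular value expansion [2] and establishes convergence of the parameter at a fixed noise variance. They leave edge enhancing penalties for future work. Behind that question lie two others. How much accuracy is lost by estimating the parameter from downsampled data? How much is lost even when all of the data are used?

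For Tikhonov regularization the second question was answered by Kneip [3]. The parameter $\hat\alpha$ found by unbiased predictive risk estimation (UPRE) satisfies
$$E\,L(\hat\alpha)^2\le R^*+C\zeta\sqrt{R^*}+C\zeta^2\tag{2}$$
for every matrix and source; see also [4]. Less is known for nonlinear methods. Bellec and Zhang [5] analyze UPRE for finitely many Lipschitz estimators, with a remainder that grows with their number and can grow with the dimension. Baraud, Giraud and Huet [6] select among general estimators through their distance to linear models. Chaudhuri and Chatterjee [7] obtain convergence rates for cross validated denoising. Zhu and Jiang [8] show, for $\ell_1$ regularization with a random Gaussian matrix, that two sources can have the same limiting cross validated parameter and yet need opposite corrections for the full data. None of these results decides whether some rule attains (2) for all problems of the form (1).

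We show that no rule does. Suppose that $R^*$ and $\|g\|^2$ are at most $D\zeta^2$, with $D$ large, and model downsampling by a fixed factor $\ell$ as multiplying the noise variance by $\ell$. We prove three statements.

- For every matrix and seminorm, a rescaled coarse parameter has risk at most $\ell R^*+C\ell\zeta^2D^{2/3}(\log D)^{1/3}$.
- For suitable matrices, with the $\ell_1$ or total variation penalty, no rule using the downsampled data attains a factor smaller than $\ell$ with remainder $o(D)\zeta^2$.
- For $A=I$ and a suitable norm, every rule using the full data has risk at least $R^*+c\,\zeta^2D^{4/7}/\log D$ for some source.

The two lower bounds are the main contribution. They hold for known noise level and unlimited computation. In both, $N$ is polynomial in $D$, so allowing powers of $\log N$ in the remainder does not help. The upper bound combines known tools, and shows that the scaling of [1], applied to $\alpha$, gives the optimal leading constant.

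Section 2 defines the estimation problem and collects the results that we quote. The transfer of the parameter is analyzed in section 3.1, and the factor $\ell$ is shown to be optimal in section 3.2. The main theorem is prepared in section 3.3 and proved in section 3.4. Section 4 relates the model to sampled data, and section 5 discusses what remains open.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, and for matrices it is the Frobenius norm. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The projection onto a closed convex set $K$ is $P_K$, and $d_{\rm TV}$ is the total variation distance between probability laws. Positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise. Problem (1) is homogeneous in $(b,\alpha,x)$, so we take $\zeta=1$ in the proofs.

## 2. Background Material

### 2.1. The regularized solution and a projection

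Write $F_\alpha(y)=Ax_\alpha(y)$ for the fitted data, and put
$$K_\alpha=\{r:\langle r,Ax\rangle\le\alpha J(x)\text{ for all }x\}.$$
These closed convex sets increase with $\alpha$, and $K_{s\alpha}=sK_\alpha$ for $s>0$. A vector $x$ solves (1) with data $y$ exactly when its residual $r=y-Ax$ satisfies
$$r\in K_\alpha,\qquad\langle r,Ax\rangle=\alpha J(x).\tag{3}$$
Then $\langle y-r,r'-r\rangle\le0$ for all $r'\in K_\alpha$, and therefore
$$F_\alpha(y)=y-P_{K_\alpha}y.\tag{4}$$
In particular, $F_\alpha(y)$ is unique and 1-Lipschitz in $y$. For fixed $y$ it is continuous in $\alpha$ and constant for large $\alpha$.

Every matrix is the Galerkin matrix of a piecewise constant kernel. Also, if $\nabla$ is the forward difference matrix, the pairs $(A,\|x\|_1)$ and $(A\nabla,\|\nabla x\|_1)$ have the same sets $K_\alpha$. Hence each lower bound below for the $\ell_1$ penalty is also one for total variation.

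### 2.2. Regularization parameter estimation

Keeping one sample in $\ell$ multiplies the variance of the Galerkin coefficients by $\ell$; see [1] and section 4.

**Definition 2.1 (Excess risk).** For $\ell\ge1$, an *$\ell$-rule* is a measurable, possibly randomized, function $\hat\alpha\ge0$ of
$$y=b+\sqrt{\ell-1}\,\zeta e',$$
where $e'\sim\mathcal N(0,I)$ is independent of $b$. The rule may depend on $A,J,\zeta,\ell$ and $D$. Define
$$\mathcal E(\ell,\kappa,D)=\sup_{A,J}\ \inf_{\hat\alpha}\ \sup_f\ \zeta^{-2}\left\{E\,L(\hat\alpha)^2-\kappa R^*\right\}.$$
The outer supremum is over all matrices and seminorms, and the infimum is over $\ell$-rules. The inner supremum is over sources with $\|Af\|^2\le D\zeta^2$ and $R^*\le D\zeta^2$.

The solution is always computed from the full data $b$. Only the parameter is found from $y$. An extension of (2) to seminorms would give $\mathcal E(1,1,D)=O(\sqrt D)$.

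### 2.3. Gaussian vectors and matrices

Let $e$ be standard normal. We use the Poincaré inequality $\operatorname{Var}\phi(e)\le E\|\nabla\phi(e)\|^2$. For 1-Lipschitz $\phi$ we use the concentration inequality $P\{\phi(e)>E\phi(e)+t\}\le e^{-t^2/2}$ [9]. We also use the Sudakov–Fernique inequality: of two centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum [10].

Let $\mathbb S_d$ be the Euclidean space of real symmetric $d\times d$ matrices, and let $W$ be standard normal in $\mathbb S_d$. Put $\omega=\sqrt{d/2}$ and $Z=W/\omega$. Then $Z$ is the Gaussian orthogonal ensemble, scaled so that its limiting spectrum is the semicircle law on $[-2,2]$. The following statements are weak forms of eigenvalue rigidity [11] and of the isotropic local law [12].

**Theorem 2.1 ([11, 12]).** Fix a unit vector $v$ and $z=2+i\eta$ with $d^{-1/2}\le\eta\le1$. For large $d$, with probability at least $1-d^{-10}$:

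1. $\|Z\|_{\rm op}\le2+d^{-1/2}$.
2. The number of eigenvalues in any interval differs by at most $d^{1/20}$ from $d$ times its semicircle measure.
3. $|v^T(z-Z)^{-1}v-m_{\rm sc}(z)|\le d^{1/20}(d\eta)^{-1/2}$, where $m_{\rm sc}(z)=(z-\sqrt{z^2-4})/2$.

## 3. Theoretical Results

### 3.1. Transfer of the parameter between noise levels

The first lemma rests on a classical monotonicity property of projections, cf. [13]. Scaling the weight with the noise level is also used in [14].

**Lemma 1.** For all $g,e\in\mathbb R^N$, $\alpha\ge0$ and $\rho\ge1$,
$$\|F_\alpha(g+e)-g\|\le\|F_{\rho\alpha}(g+\rho e)-g\|\le\rho\,\|F_\alpha(g+e)-g\|.$$

*Proof.* For $t>0$ let $w_t=P_{K_\alpha}(e+tg)-e$. By (4), the first two quantities in the statement are $\|w_1\|$ and $\rho\|w_{1/\rho}\|$. The vector $g-w_t/t$ is normal to $K_\alpha$ at $e+w_t$, so $\langle w_1-w_t/t,\,w_t-w_1\rangle\ge0$. By the Cauchy–Schwarz inequality,
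$$(\|w_t\|/t-\|w_1\|)(\|w_1\|-\|w_t\|)\ge0.$$
For $t\le1$ this forces $\|w_t\|\le\|w_1\|\le\|w_t\|/t$. Take $t=1/\rho$. ∎

**Lemma 2.** Let $K\subset K'$ be nonempty closed convex sets, and put $U(y)=\operatorname{dist}^2(y,K)-\operatorname{dist}^2(y,K')$. Then $\|P_Ky-P_{K'}y\|^2\le U(y)$, and $\sqrt U$ is 1-Lipschitz.

*Proof.* Since $P_Ky\in K'$,
$$\|y-P_Ky\|^2\ge\|y-P_{K'}y\|^2+\|P_{K'}y-P_Ky\|^2.$$
Moreover $\nabla U=2(P_{K'}y-P_Ky)$, so $\|\nabla U\|\le2\sqrt U$. ∎

We now validate a fit on an independent copy of the data. Such splitting estimates the risk at the increased noise level [15]. Lemma 1 and concentration of the predictive error [16] carry the conclusion back to the original level.

**Theorem 3.1 (Transfer).** Let $J$ be a seminorm, let $g,g'\in\mathbb R^N$ be arbitrary, and let $\rho,\sigma\ge1$. Suppose $b_1\sim\mathcal N(g,\rho^2\zeta^2I)$ and $b_2\sim\mathcal N(g',\sigma^2\zeta^2I)$ are independent of each other, with any dependence on $b\sim\mathcal N(g,\zeta^2I)$. Let $\hat\alpha$ be the smallest minimizer of $\|F_{\rho\alpha}(b_1)-b_2\|$ over $\alpha\ge0$. Then
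$$\big(E\,L(\hat\alpha)^2\big)^{1/2}\le\rho\sqrt{R^*}+2\|g-g'\|+C(\rho+\sigma)\zeta\sqrt\Lambda,$$
where $\Lambda=\log\big(\rho+\sigma+(\|g\|+\|g'\|+\sqrt{R^*})/\zeta\big)$.

*Proof.* Write $b_2=g'+\sigma e_2$ and $v_\alpha=F_{\rho\alpha}(b_1)-g$. Put $r(\alpha)^2=E\,L(\alpha)^2$ and $\tilde r(\alpha)^2=E\|v_\alpha\|^2$. Lemma 1 gives $r\le\tilde r\le\rho r$.

By (4), both terms of
$$\gamma(\alpha)=E\|F_\alpha(b)\|^2+\rho^{-2}E\|F_{\rho\alpha}(b_1)\|^2$$
are nonincreasing. Also $\gamma(\alpha)\le4\|g\|^2+4r(\alpha)^2$. Partition $[0,\infty)$ into the intervals $I_j=\{j\le\gamma<j+1\}$, $j\ge0$, and pick a point $\alpha_j$ in each nonempty one.

Let $U_j$ and $\tilde U_j$ be the oscillations over $I_j$ of $\|F_\alpha(b)\|^2$ and $\|F_{\rho\alpha}(b_1)\|^2$. Monotone convergence gives $EU_j\le1$ and $E\tilde U_j\le\rho^2$. By Lemma 2, their square roots are 1-Lipschitz in the data and bound the diameters of the corresponding sets of fits.

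Fix $t\ge1$. We claim that, outside an event of probability $10e^{-t^2/2}$, every $\alpha\in I_j$ satisfies
$$|L(\alpha)-r(\alpha)|\le5t,\qquad\big|\|v_\alpha\|-\tilde r(\alpha)\big|\le5\rho t,\qquad|\langle e_2,v_\alpha\rangle|\le t\|v_\alpha\|+6\rho t^2.\tag{5}$$
Concentration gives $\sqrt{U_j}\le2t$ and, with the Poincaré inequality, $|L(\alpha_j)-r(\alpha_j)|\le2t$. Also $|r(\alpha)-r(\alpha_j)|\le(EU_j)^{1/2}\le1$. This proves the first bound, and the second follows in the same way.

For the third, condition on $b_1$. By Lemma 2, the increment variances of $\langle e_2,v_\alpha-v_{\alpha_j}\rangle$ are at most those of a Brownian motion at the times $\|F_{\rho\alpha}(b_1)\|^2$. These times lie in an interval of length $\tilde U_j$. The Sudakov–Fernique and concentration inequalities therefore bound the absolute value of this process by $(1+t)\tilde U_j^{1/2}\le4\rho t^2$. Adding
$$|\langle e_2,v_{\alpha_j}\rangle|\le t\|v_{\alpha_j}\|\le t\|v_\alpha\|+2\rho t^2$$
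proves the claim. Ten one-sided deviations were excluded in all.

Let $T$ be the smallest positive integer for which (5) holds on every $I_j$ with $t=T+2\sqrt{\log(1+j)}$. A union bound gives $ET^2\le C$. Fix a deterministic $\alpha$. Then (5) holds at both $\alpha$ and $\hat\alpha$ with
$$t=T+C\sqrt{\log\big(2+\|g\|+r(\alpha)+r(\hat\alpha)\big)}.\tag{6}$$
With $\beta=\|g-g'\|$, the definition of $\hat\alpha$ gives
$$\|v_{\hat\alpha}\|^2-\|v_\alpha\|^2\le2(\sigma t+\beta)(\|v_{\hat\alpha}\|+\|v_\alpha\|)+24\rho\sigma t^2 .$$
Completing the squares yields $\|v_{\hat\alpha}\|\le\|v_\alpha\|+2\beta+C(\rho+\sigma)t$. By (5) and $r\le\tilde r\le\rho r$,
$$\max\{r(\hat\alpha),L(\hat\alpha)\}\le\rho\,r(\alpha)+2\beta+C(\rho+\sigma)t.\tag{7}$$

Let $\Lambda_\alpha$ be $\Lambda$ with $r(\alpha)$ in place of $\sqrt{R^*}$. By (6), $t\le T+C\sqrt{\Lambda_\alpha}+C\sqrt{r(\hat\alpha)}$. Inserting this in (7) gives $r(\hat\alpha)\le CTe^{2\Lambda_\alpha}$, and then (6) gives $t\le C(T+\sqrt{\Lambda_\alpha})$. Take root mean squares in (7) and let $r(\alpha)$ decrease to $\sqrt{R^*}$. ∎

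**Corollary 1.** For $D\ge\max(\ell,C)$,
$$\mathcal E(\ell,\ell,D)\le C\ell D^{2/3}(\log D)^{1/3}.$$

*Proof.* Let $\varepsilon=(D^{-1}\log D)^{1/3}\le1/2$ and draw an independent $\xi\sim\mathcal N(0,I)$. The vectors
$$b_1=y+\sqrt{\ell\varepsilon/(1-\varepsilon)}\,\xi,\qquad b_2=y-\sqrt{\ell(1-\varepsilon)/\varepsilon}\,\xi$$
are independent with mean $g$, and have $\rho^2=\ell/(1-\varepsilon)$ and $\sigma^2=\ell/\varepsilon$. Since $\Lambda\le C\log D$, Theorem 3.1 gives
$$E\,L(\hat\alpha)^2-\ell R^*\le C\ell\left(\varepsilon D+\sqrt{\varepsilon^{-1}D\log D}+\varepsilon^{-1}\log D\right).\qquad∎$$

### 3.2. Optimality of the factor $\ell$

The next proof uses the undetectability of very sparse signals, cf. [17]. The source is invisible after downsampling but worth fitting in the full data.

**Theorem 3.2 (Price of downsampling).** Let $\ell\ge1$ and $0\le\kappa<\ell$. There are $c,C>0$, depending only on $\ell$ and $\kappa$, such that $\mathcal E(\ell,\kappa,D)\ge cD$ for $D\ge C$. The bound holds for $J(x)=\|x\|_1$ and a diagonal matrix of order $N\le D^C$.

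*Proof.* Choose $\eta\in(0,1)$ with $2\ell(1-\eta)^2>\kappa(2+\eta)$. Set
$$p=\lceil D^{32/\eta^2}\rceil,\qquad\mu^2=2\ell(1-\eta)\log p,\qquad k=\lfloor D/\mu^2\rfloor,\qquad m=\lceil\eta k\log p\rceil .$$
Let $A$ have $k$ groups of $p$ diagonal entries equal to $1$, followed by $m$ entries equal to $\mu$. Then $F_\alpha$ soft thresholds the first $kp$ coordinates at $\alpha$ and the others at $\alpha/\mu$.

Under $P_0$ let $f=0$. Under $P_1$ let $f$ have one entry $\mu$ in each group, placed uniformly and independently, and zeros elsewhere. In both cases $R^*\le\|g\|^2\le D$.

The likelihood ratio $M$ for one group of $y$ is, under $P_0$, the average of $p$ independent copies of $X=e^{u\xi-u^2/2}$. Here $u=\mu/\sqrt\ell$ and $\xi\sim\mathcal N(0,1)$. For $T=p^{1-\eta/2}$,
$$E[X;X>T]=P\{u\xi>\tfrac\eta2\log p\}\le p^{-\eta^2/16},\qquad E[X^2;X\le T]\le T.$$
Hence $E|M-1|\le2p^{-\eta^2/16}+p^{-\eta/4}\le3D^{-2}$. Summing over the groups, the laws of $y$ under $P_0$ and $P_1$ are at distance $o(1)$.

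Suppose first that $P_0(\hat\alpha<\mu)\ge\eta$. Under $P_0$ we have $R^*=0$. On the event $\hat\alpha<\mu$, the last $m$ coordinates contribute at least $\sum_i(|e_i|-1)_+^2$ to $L(\hat\alpha)^2$. This sum exceeds $m/10$ with probability $1-o(1)$. The excess is thus at least $(\eta-o(1))m/10\ge cD$.

Otherwise $P_1(\hat\alpha\ge\mu)\ge1-\eta-o(1)$. On that event, each coordinate in the support $S$ of $f$ has fitted value at most $|e_i|$ in modulus. So $L(\hat\alpha)\ge\mu\sqrt k-\|e_S\|$, and $\|e_S\|\le2\sqrt k$ with probability $1-o(1)$. Therefore
$$E_1L(\hat\alpha)^2\ge\big(2\ell(1-\eta)^2-o(1)\big)k\log p .$$
At $\alpha=\sqrt{2\log p}$, each coordinate in $S$ has risk at most $(\alpha+1)^2$. The other coordinates in the groups have risk at most $e^{-\alpha^2/2}=1/p$ each, and the last $m$ have risk at most $1$ each. Thus $R^*\le(2+\eta+o(1))k\log p$ for every source under $P_1$. The average excess is at least $cD$, so the same holds for one of these sources. ∎

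### 3.3. A source whose strength cannot be measured

We now construct a family of sources on which the risk changes much faster than the law of the data. The first step is a general bound on the information that data carry about the strength of a signal.

**Lemma 3.** Let $G_0$ be a bounded random vector in a Euclidean space, and let $W$ be independent and standard normal. For $\theta>0$, let $P_\theta$ be the law of $Y=\theta G_0+W$. Let $Q$ be the inner product of two conditionally independent draws from the law of $\theta G_0$ given $Y$. If $(E_\theta Q^2)^{1/2}\le q$ for $\theta_0\le\theta\le\theta_1$, then
$$d_{\rm TV}(P_{\theta_0},P_{\theta_1})\le(1+q)\log(\theta_1/\theta_0).$$

*Proof.* All integrals are against the standard normal law. The density of $P_\theta$ is
$$M(y)=E\exp\big(\theta\langle G_0,y\rangle-\theta^2\|G_0\|^2/2\big).$$
Differentiation gives $\theta\,\partial_\theta M=\mathcal DM$, where $\mathcal D\phi=\langle y,\nabla\phi\rangle-\operatorname{tr}\nabla^2\phi$.

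Put $\phi=\sqrt M$. Then $\int\phi^2=1$ and $\mathcal DM=2\phi\,\mathcal D\phi-2\|\nabla\phi\|^2$. Gaussian integration by parts gives the Bochner identity (cf. [5])
$$\int(\mathcal D\phi)^2=\int\|\nabla^2\phi\|^2+\int\|\nabla\phi\|^2 .$$
It applies because $\phi$ and its derivatives grow at most exponentially.

Let $\bar G$ and $\Sigma$ be the conditional mean and second moment matrix of $\theta G_0$ given $Y=y$. Then
$$\nabla\phi=\tfrac12\phi\,\bar G,\qquad0\preceq\nabla^2\phi=\phi\big(\tfrac12\Sigma-\tfrac14\bar G\bar G^T\big)\preceq\tfrac12\phi\,\Sigma .$$
Since $E_\theta\|\bar G\|^2=E_\theta Q\le q$ and $E_\theta\|\Sigma\|^2=E_\theta Q^2\le q^2$,
$$\int|\theta\,\partial_\theta M|\le(q^2+q)^{1/2}+q/2\le2(1+q).$$
Integrate with respect to $\log\theta$ and divide by two. ∎

From now on
$$Y=G+W\in\mathbb S_d,\qquad G=\theta vv^T,$$
with $v$ uniform on the unit sphere and $d$ large. The rank one term becomes detectable at $\theta=\omega$ [18, 19]. We work just below this value, and put
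$$\delta=d^{-1/7},\qquad\theta_1=(1-\delta)\omega,\qquad\theta_0=\theta_1\exp(-c_1\delta/\log d).$$

**Lemma 4.** There is an absolute $c_1\in(0,1]$ for which $d_{\rm TV}(P_{\theta_0},P_{\theta_1})\le1/2$. Moreover, $\bar G=E_\theta(G\mid Y)$ satisfies $E_\theta\|\bar G\|^2\le C\delta^{-1}\log d$ for $0<\theta\le\theta_1$.

*Proof.* We use the second moment method, as in [18]. Let $v,v'$ be independent and uniform, and put $Q_0=\theta^2\langle v,v'\rangle^2$. The even moments of $\sqrt d\,\langle v,v'\rangle$ are at most those of a standard normal variable. Hence
$$Ee^{(1+\delta)Q_0}\le\big(1-(1+\delta)(1-\delta)^2\big)^{-1/2}\le\delta^{-1/2}.$$
For any $\eta>0$ we have $P_\theta(M<\eta)\le\eta$. Writing out the two conditional laws by Bayes' formula and integrating over $y$ gives
$$P_\theta(Q>t,\ M\ge\eta)\le\eta^{-1}E[e^{Q_0};Q_0>t]\le\eta^{-1}\delta^{-1/2}e^{-\delta t}.$$
Optimizing over $\eta$ yields $P_\theta(Q>t)\le2\delta^{-1/4}e^{-\delta t/2}$. As $Q\ge0$, it follows that $(E_\theta Q^2)^{1/2}\le C\delta^{-1}\log d$. Now use Lemma 3 and $E_\theta\|\bar G\|^2=E_\theta Q$. ∎

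Let $S_\alpha(Y)$ be obtained by soft thresholding the eigenvalues of $Y$ at $\alpha$. This is the fit for $A=I$ and $J=\|\cdot\|_*$. We place the threshold just inside the edge of the noise spectrum:
$$a=(2-4\delta^2)\omega,\qquad X=S_a(Y),\qquad\Gamma(\theta)=E\|X-G\|^2-\theta^2 .$$
By rotation invariance, this expectation is the same conditionally on any $v$. Thus $\Gamma(\theta)$ is the difference between the risks of $X$ and of the zero solution.

**Lemma 5.** For $\theta\in[\theta_0,\theta_1]$ we have $E\|X\|^2\le Cd$ and $E\|X-G\|^2\le Cd$. Furthermore,
$$\Gamma(\theta_0)-\Gamma(\theta_1)\ge c\,d^{4/7}/\log d .$$

*Proof.* On the event of Theorem 2.1, at most $Cd\delta^3$ eigenvalues of $Z$ exceed $2-4\delta^2$ in modulus, each by at most $5\delta^2$. On that event
$$\|S_a(W)\|^2\le C\omega^2d\delta^7\le Cd.$$
The complement contributes $o(1)$ to the expectation, since $\|S_a(W)\|\le\|W\|$. The first two claims follow from $\|X\|\le\|S_a(W)\|+\theta$.

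Fix $v$ and $W$, and let $\chi(\theta)=\frac12\|X\|^2$. By (4), $\chi'(\theta)=v^TXv$, which is Lipschitz in $\theta$. Since $\|X-G\|^2-\theta^2=2\chi-2\theta\chi'$,
$$\Gamma(\theta_0)-\Gamma(\theta_1)=\int_{\theta_0}^{\theta_1}2\theta\,E\chi''(\theta)\,d\theta.\tag{8}$$

Let $(\lambda_i,u_i)$ be the eigenpairs of $Y$, and put $w_i=\langle v,u_i\rangle^2$. Let $\mathfrak m$ be the measure with mass $w_i$ at $\lambda_i/\omega$. For each $\theta$, almost surely no eigenvalue equals $\pm a$. The Daleckii–Krein formula [20, Theorem V.3.3] then gives
$$\chi''(\theta)=\sum_{i,j}w_iw_j\,\frac{s_a(\lambda_i)-s_a(\lambda_j)}{\lambda_i-\lambda_j},$$
where $s_a$ is the scalar soft threshold and the quotient means a derivative when $\lambda_i=\lambda_j$. Every quotient is nonnegative, and it equals $1$ when both eigenvalues exceed $a$. Hence
$$\chi''(\theta)\ge\mathfrak m\big((2-4\delta^2,\infty)\big)^2.\tag{9}$$

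It remains to bound this mass. The Sherman–Morrison formula gives
$$\int\frac{d\mathfrak m(x)}{z-x}=\left(\frac1{v^T(z-Z)^{-1}v}-\frac\theta\omega\right)^{-1}.$$
Take $z=2+it^2\delta^2$ with $t\in\{1,2\}$. The error in statement 3 of Theorem 2.1 is then $o(\delta)$. Also,
$$1/m_{\rm sc}(z)=1+t\delta e^{i\pi/4}+O(\delta^2),\qquad\theta/\omega=1-\delta+o(\delta).$$
Taking imaginary parts, with probability $1-o(1)$ and uniformly in $\theta$,
$$\int\frac{t^2\delta^2\,d\mathfrak m(x)}{(x-2)^2+t^4\delta^4}=\frac1\delta\left(\frac{t/\sqrt2}{1+\sqrt2\,t+t^2}+o(1)\right).$$
The fraction is $0.2071\ldots$ for $t=1$ and $0.1806\ldots$ for $t=2$. Therefore the function
$$h(x)=\frac{\delta^2}{(x-2)^2+\delta^4}-\frac{2\delta^2}{(x-2)^2+16\delta^4}$$
satisfies $\int h\,d\mathfrak m\ge1/(10\delta)$. But $h\le\delta^{-2}$ everywhere, and $h\le0$ when $|x-2|\ge4\delta^2$. So the mass in (9) is at least $\delta/10$, and $E\chi''\ge c\delta^2$. By (8),
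$$\Gamma(\theta_0)-\Gamma(\theta_1)\ge c\delta^2(\theta_1^2-\theta_0^2)\ge c\,d\delta^3/\log d=c\,d^{4/7}/\log d.\qquad∎$$

### 3.4. Failure of the square root remainder

Lemmas 4 and 5 show that $\Gamma(\theta)$ cannot be estimated to within $O(\sqrt d)$. To turn this into a statement about all values of $\alpha$, we add a component whose fit drops to zero just above $a$. The choices $\alpha=a$ and $\alpha\to\infty$ then compete, and which is better depends on $\theta$.

**Theorem 3.3 (Price of parameter choice).** For all sufficiently large $D$ there is a norm $J$ on $\mathbb R^N$, with $N\le2D^6$, having the following property for $A=I$. Every rule $\hat\alpha$ using the full data satisfies
$$E\,L(\hat\alpha)^2\ge R^*+c\,\zeta^2D^{4/7}/\log D$$
for some source with $R^*\le\|g\|^2\le D\zeta^2$. Together with Corollary 1,
$$c\,\frac{D^{4/7}}{\log D}\le\mathcal E(1,1,D)\le CD^{2/3}(\log D)^{1/3}.$$

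*Proof.* Put
$$B=\tfrac12\big(\Gamma(\theta_0)+\Gamma(\theta_1)\big),\qquad\tau=\tfrac12\big(\Gamma(\theta_0)-\Gamma(\theta_1)\big)\ge c\,d^{4/7}/\log d .$$
Let $S$ be any matrix determined by $Y$ and by variables independent of $(v,W)$. Conditioning on $Y$ and those variables,
$$E(\|S-G\|^2\mid\cdot)=\theta^2+\|S-\bar G\|^2-\|\bar G\|^2\ge\theta^2-\|\bar G\|^2.\tag{10}$$
In particular $\Gamma(\theta_1)\ge-C\delta^{-1}\log d=-o(\tau)$, by Lemma 4. With Lemma 5, this gives $1\le B\le Cd$.

On $\mathbb S_d\times\mathbb R\times\mathbb R^{d^6}$ define the norm
$$J(S,w,z)=\|S\|_*+\frac{d^3}a\max\left\{\frac{|w|}{\sqrt B},\|z\|\right\}.$$
Take the sources $g=(\theta vv^T,\sqrt B,0)$ with $\theta\in\{\theta_0,\theta_1\}$, and write the data as $(Y,\sqrt B+\xi,z)$. Then $\|g\|^2\le C_0d$ for an absolute $C_0\ge1$, and we choose $d=\lfloor D/C_0\rfloor$. Problem (1) separates into the matrix part, with fit $S_\alpha(Y)$, and an auxiliary part in the last two variables.

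*The auxiliary part.* Its set $K_\alpha$ is
$$\{(r,r'):\sqrt B\,|r|+\|r'\|\le\alpha d^3/a\}.$$
By (3), the fit at $\alpha=a$ to the data $(\sqrt B,(d^3+1)z/\|z\|)$ is $(\sqrt B,z/\|z\|)$. Since the fit is 1-Lipschitz, the auxiliary error for the actual data is at most $2+|\xi|+|\|z\|-d^3|$. Its second moment is at most $C$.

The auxiliary fit is zero for every $\alpha>a+1/d$ on the event
$$\Omega=\big\{B+\sqrt B\,|\xi|+\|z\|-d^3\le d^2/a\big\},$$
and its squared error is then $B$. Since $d^2/a\ge c\,d^{3/2}$, Chebyshev's inequality gives $P(\Omega^c)\le C/d$.

*The optimal risk.* Let $\alpha\to\infty$ under $\theta_0$, and take $\alpha=a$ under $\theta_1$. For every $v$,
$$R^*(\theta_0)\le\theta_0^2+B,\qquad R^*(\theta_1)\le\theta_1^2+B-\tau+C.\tag{11}$$

*The risk of a rule.* Let $v$ be uniform, and let $\mathcal A=\{\hat\alpha\le a+1/d\}$. On $\mathcal A^c$ we use (10), and the auxiliary part contributes $B$ whenever $\Omega$ occurs.

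On $\mathcal A$ we discard the auxiliary error and write $S_{\hat\alpha}(Y)=X+V$. Then
$$\|S_{\hat\alpha}(Y)-G\|^2=\|X-G\|^2+2\langle V,X\rangle+\big(\|V\|^2-2\langle V,G\rangle\big).$$
We bound the three terms in turn.

- The Poincaré inequality, conditionally on $v$, gives $\operatorname{Var}\|X-G\|^2\le4E\|X-G\|^2\le Cd$. Hence
$$E[\|X-G\|^2;\mathcal A]\ge P_\theta(\mathcal A)\big(\theta^2+\Gamma(\theta)\big)-C\sqrt d.$$
- If $\hat\alpha\le a$, then $V$ and $X$ have common eigenvectors, and no corresponding eigenvalues have opposite signs. So $\langle V,X\rangle\ge0$. If $a<\hat\alpha\le a+1/d$, then $\|V\|\le d^{-1/2}$. In either case the second term is at least $-2d^{-1/2}\|X\|$, whose expectation is at least $-C$.
- Given the data and the randomization of the rule, the third term has expectation $\|V\|^2-2\langle V,\bar G\rangle\ge-\|\bar G\|^2$.

By Lemma 4, $E\|\bar G\|^2\le C\sqrt d$. Combining the two events, and using $B\,P(\Omega^c)\le C$,
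$$E_\theta L(\hat\alpha)^2\ge\theta^2+P_\theta(\mathcal A)\,\Gamma(\theta)+P_\theta(\mathcal A^c)\,B-C\sqrt d .$$
Now $\Gamma(\theta_0)=B+\tau$ and $\Gamma(\theta_1)=B-\tau$. By (11), the average excess risks under $\theta_0$ and $\theta_1$ are at least
$$\tau P_{\theta_0}(\mathcal A)-C\sqrt d\qquad\text{and}\qquad\tau P_{\theta_1}(\mathcal A^c)-C\sqrt d .$$
The auxiliary data are independent of $Y$ and have the same law in both cases. So Lemma 4 gives $P_{\theta_0}(\mathcal A)+P_{\theta_1}(\mathcal A^c)\ge1/2$. One of the two averages is therefore at least $\tau/4-C\sqrt d\ge\tau/8$, and some $v$ has at least this excess. ∎

For this source,
$$\big(E\,L(\hat\alpha)^2\big)^{1/2}-\sqrt{R^*}\ge c\,\zeta D^{1/14}/\log D.$$
Thus (2) fails for every rule, even if its remainder is multiplied by any fixed power of $\log N$.

**Corollary 2.** The lower bound of Theorem 3.3 also holds for the $\ell_1$ penalty and for total variation, with a suitable matrix having $N$ rows and sufficiently many columns.

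*Proof.* In Theorem 3.3, $K_1$ is a symmetric convex body. For $\eta\in(0,1)$, choose a symmetric polytope $K'$ with $(1-\eta)K_1\subset K'\subset K_1$. Write $K'=\{r:\|A^Tr\|_\infty\le1\}$, where $A$ has full row rank. The $\ell_1$ problem for this $A$ has the sets $\alpha K'$, and
$$\operatorname{dist}(b,\alpha K')\le\operatorname{dist}(b,K_\alpha)+\eta\|b\|.$$
By Lemma 2, its fit differs from $F_\alpha(b)$ by at most $\sqrt{3\eta}\,\|b\|$, for all $\alpha$ at once. Both fits have norm at most $\|b\|$. For small $\eta$, the risk of every rule and the optimal risk therefore change by at most $1$. Section 2.1 gives the statement for total variation. ∎

## 4. Practical Implementation

### 4.1. The downsampled system

Suppose the $N=n\nu$ samples are grouped into $n$ cells of $\nu$ samples each. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each cell. Assume that $A=\Pi A$, as for a Galerkin matrix whose test functions are the indicators of the cells. The source grid is arbitrary, and the exact data $g$ need not equal $\Pi g$.

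The fit depends on $b$ only through $\Pi b$. If $g=\Pi g$, keeping $\nu/\ell$ samples in each cell and averaging them gives exactly the observation of Definition 2.1, in the range of $\Pi$. The two copies in Theorem 3.1 can also be formed from the samples, without knowledge of $\zeta$.

**Algorithm 1 (Parameter estimation by downsampling).**

1. In each cell, choose disjoint sets of $\nu_1\ge1$ and $\nu_2\ge1$ samples, independently of the data.
2. Form $b_1$ and $b_2$ by filling each cell with the mean over its first and its second set, respectively.
3. Find the smallest $\tilde\alpha\ge0$ minimizing $\|F_{\tilde\alpha}(b_1)-b_2\|$.
4. Solve (1) with all of the data and $\hat\alpha=\tilde\alpha\sqrt{\nu_1/\nu}$.

### 4.2. Accuracy of the regularization parameter

**Proposition 1.** Let $A=\Pi A$, $\rho^2=\nu/\nu_1$ and $\sigma^2=\nu/\nu_2$. For every seminorm and every $g$, Algorithm 1 satisfies
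$$\big(E\,L(\hat\alpha)^2\big)^{1/2}\le\rho\sqrt{R^*}+C(\rho+\sigma)\big(\zeta\sqrt\Lambda+\rho\|g-\Pi g\|\big),$$
where $\Lambda$ is as in Theorem 3.1 with $g'=g$.

*Proof.* In the range of $\Pi$, the vectors $b_1$ and $b_2$ are independent, with covariances $\rho^2I$ and $\sigma^2I$. Put $\epsilon=\|g-\Pi g\|$. By the Cauchy–Schwarz inequality in each cell, their means satisfy $\|g_1-\Pi g\|\le\rho\epsilon$ and $\|g_2-\Pi g\|\le\sigma\epsilon$.

Apply Theorem 3.1 in this space, with means $g_1,g_2$ and full data $g_1+\Pi e$. Since $F_\alpha$ is 1-Lipschitz, the error in that problem differs from $L(\alpha)$ by at most $3\rho\epsilon$, for every $\alpha$. As $\epsilon\le\|g\|$, its logarithmic factor is at most $C\Lambda$. ∎

If $g$ consists of the fine Galerkin coefficients of the exact data, then $\|g-\Pi g\|\le\Delta^{(n)}\|f\|_{L^2}$. Here $(\Delta^{(n)})^2=\|H\|_{L^2}^2-\|A^{(n)}\|^2$ is the discretization error of the coarse Galerkin matrix used in [1, 2].

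## 5. Conclusions and Future Work

For seminorm penalties and Gaussian white noise, the worst case leading constant for a parameter found from downsampled data is exactly the downsampling factor. Rescaling a validated parameter by the ratio of the noise levels attains it. With all of the data the leading constant is one, but the worst case remainder is polynomially larger than for Tikhonov regularization. This is a limit on the information in the data, so no modification of UPRE or of cross validation can remove it.

We have not determined the exact exponent, which lies between $4/7$ and $2/3$. The lower bounds use constructed matrices and penalties, and Corollary 2 gives no polynomial bound on the number of unknowns. They do not exclude better behavior for a particular kernel, such as that of the gravity problem in [1]. The upper bounds concern the predictive error only. Corresponding bounds for the error in the solution, and for non-Gaussian noise, remain to be found.
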